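# Two RWKV-7 Layers Recognize Every Regular Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) proved that four layers of RWKV-7 can recognize any regular language. We show that two layers suffice when the decay may range over $(0,1)$, and that one layer does not. For a nondeterministic automaton with $n$ states, the model uses three heads of dimension $n$ and a lookup table over the last $6n$ tokens. Earlier constant-depth constructions with rank-one updates need a clock to cut the input into blocks. We avoid the clock by turning the automaton into a scalar linear recurrence whose coefficients depend only on recent tokens. Two RWKV-7 transitions then perform one step of this recurrence. The same method gives two layers for Kimi Delta Attention with $\beta\in(0,2)$, improving on the three layers known for its extension Complex KDA. Finally, three layers suffice within the clamped decay range of the released RWKV-7 models, which the four-layer proof does not cover.

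## 1 Introduction

Linear RNNs based on the delta rule multiply their state by a diagonal-plus-rank-one matrix at each token. This is cheap, but a transition of a finite automaton is generally not such a matrix. Peng et al. (2025, Theorem 3) overcame the mismatch for RWKV-7 with four layers. Two layers compute the position modulo $2n$, a third buffers the input, and a fourth applies the transitions of the previous block one rank-one factor at a time.

Later constant-depth results for rank-one updates keep this plan (Table 1). It takes at least three layers, because the buffer needs the clock and the multiplication needs the buffer. We use a different plan, which needs only the parity of the position.

| Source | Recurrence | Layers | Parameters |
|---|---|---|---|
| Peng et al. (2025) | RWKV-7 | 4 | outside the released ranges |
| Merrill et al. (2026) | RWKV-7, DeltaNet | 4 | unrestricted |
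| Siems et al. (2026) | Complex KDA | 3 | signed decay, $\beta>2$ allowed |
| **Theorems 1 and 2** | RWKV-7 | **2 (optimal)** | decay and learning rate in $(0,1)$ |
| **Theorem 3** | RWKV-7 | **3** | the released ranges |
| **Corollary 1** | KDA | **2 (optimal)** | decay in $(0,1)$, $\beta\in(0,2)$ |

*Table 1: Depths sufficient for all regular languages with one rank-one update per head and token.*

We make the following contributions:

- A **two-layer RWKV-7 construction** for every regular language, with a matching lower bound.
- A **scalar normal form for automata** (Lemma 1), which replaces the clock.
- A **three-layer construction within the released parameter ranges**.
- A **two-layer construction for Kimi Delta Attention** with non-expansive transitions.

## 2 Background

Grazzi et al. (2025) showed that, in finite precision, the eigenvalues of a linear RNN restrict the moduli it can count. They and Siems et al. (2025) recognize all regular languages with Householder products, at a depth depending on the automaton.

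**The Four-Layer Construction.** The proof of Peng et al. (2025) uses decay $1$, learning rates that include $0$ and $1$, and a doubled rank-one term. It then halves the transition and lets normalization cancel the shrinking of the state. The resulting decay $1/2$ is below the floor $0.545\ldots$ of the released models. We use normalization in the same way, and we make the floor an explicit parameter.

**Subsequent Work.** Merrill et al. (2026) extend the four-layer construction to weighted automata and to DeltaNet. The closest work to ours is Siems et al. (2026). They give Kimi Delta Attention (KDA; Kimi Team, 2025) signed decays and obtain three layers through a one-layer clock. Their comparison lists four layers for RWKV-7 with decay in $[0,1]$ and learning rate in $[0,2]$, even for the word problem of $S_5$. Their bounds leave depth two undecided.

**Borrowed Tools.** Lemma 2 adapts the controller canonical form and deadbeat feedback (Kailath, 1980) to the sign constraints of RWKV-7. Lemma 1 differentiates a generic linear dependence, a device from the theory of locally linearly dependent operators (see Brešar and Šemrl, 1999; de Seguins Pazzis, 2014). Lemma 4 stores tokens as digits of a number, following Siegelmann and Sontag (1995).

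## 3 Architecture

Vectors are rows, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. Arithmetic is exact; precision is discussed in Section 5.1. The normalization $\mathrm{LN}$ subtracts the mean from a vector in $\mathbb R^m$ and rescales it to norm $\sqrt m$, leaving $0$ at $0$. It then applies a learned coordinatewise affine map.

An RWKV-7 model embeds and normalizes each token to start a residual stream in $\mathbb R^D$. A layer consists of a time mixing block followed by an MLP. Each block reads the normalized stream $x_t$ and adds its output to the stream. With $x_0=0$, the token-shifted inputs are $x_t^\square=x_t+\mu_\square\odot(x_{t-1}-x_t)$.

**Time Mixing.** For a *decay floor* $u\in(0,1)$, the block computes

$$
\begin{aligned}
r_t&=x^r_tW_r,\qquad k_t=x^k_tW_k,\qquad v'_t=x^v_tW_v,\\
a_t&=\operatorname{sigmoid}(x^a_tU_aV_a+b_a),\qquad g_t=\operatorname{sigmoid}(x^g_tU_g)V_g,\\
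w_t&=u^{\operatorname{sigmoid}(\tanh(x^w_tU_w)V_w+b_w)},\\
\kappa_t&=k_t\odot\xi,\qquad \tilde k_t=k_t\odot(\mathbf 1+\xi'\odot(a_t-\mathbf 1)).
\end{aligned}
$$

The released models have $u=\exp(-e^{-1/2})$. In the first layer, $v_t=v'_t$. In later layers, $v_t$ is a sigmoid-gated average of $v'_t$ and the first layer's value.

These vectors are split into heads of dimension $d$. In each head, let $\hat\kappa_t=\kappa_t/\|\kappa_t\|$, or $0$ if $\kappa_t=0$. Starting from $S_0=0$, the head computes

$$
S_t=S_{t-1}A_t+v_t^T\tilde k_t,\qquad A_t=\operatorname{diag}(w_t)-\hat\kappa_t^T(a_t\odot\hat\kappa_t).\tag{1}
$$

Its output is $\mathrm{LN}(r_tS_t^T)+(r_t(\rho\odot\tilde k_t)^T)v_t$. The head outputs are concatenated, gated by $g_t$, and multiplied by $W_o$.

A *$u$-transition* is a matrix $\operatorname{diag}(w)-\hat\kappa^T(a\odot\hat\kappa)$ with $w\in(u,1)^d$, $a\in(0,1)^d$ and $\|\hat\kappa\|=1$.

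**MLP and Output.** The MLP computes $\mathrm{ReLU}(x_t^{\rm mlp}W)^2W'$. We count its hidden width separately from $D$; padding with zeros restores the usual ratio of four. The model accepts a nonempty word if a fixed linear functional of the final normalized stream is positive at the last token.

## 4 Expressivity of Shallow RWKV-7

### 4.1 Warmup: One Layer Cannot Count Modulo Three

The lower bound is an exact-arithmetic version of the eigenvalue obstruction of Grazzi et al. (2025).

**Theorem 1.** *No one-layer RWKV-7 model, of any width and with any decay floor, recognizes $\{\sigma^t:3\mid t\}$.*

*Proof.* On the input $\sigma\sigma\cdots$, all vectors entering (1) are constant for $t\ge2$. Each head therefore iterates a fixed map $S\mapsto SA+S'$. As Peng et al. observe, $\operatorname{diag}(a)^{1/2}A\operatorname{diag}(a)^{-1/2}$ is symmetric, so $A$ has real eigenvalues.

For large $j$, every entry of $S_{2j-1}$ and $S_{2j}$ is thus a finite sum of terms $c\,j^i\theta^j$ with $\theta>0$. Such sums are closed under addition and multiplication. Each is identically zero or eventually has the sign of its dominant term.

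For $t\ge3$, acceptance is a fixed semialgebraic condition on the head states at $t-1$ and $t$. By the Tarski–Seidenberg theorem, it is a finite Boolean combination of sign conditions on polynomials in their entries. Hence acceptance of $\sigma^{2j}$ is eventually independent of $j$, whereas divisibility of $2j$ by three is not. ∎

The proof also applies after a fixed prefix, such as a beginning-of-sequence token.

### 4.2 Main Result: Two Layers Recognize Any Regular Language

**Definition 1.** An $n$-state nondeterministic finite automaton (NFA) over $\Sigma$ consists of vectors $\alpha,\omega\in\{0,1\}^n$ and matrices $M_\sigma\in\{0,1\}^{n\times n}$. It accepts $\sigma_1\cdots\sigma_t$ when

$$\alpha M_{\sigma_1}\cdots M_{\sigma_t}\omega^T>0.$$

It is deterministic (a DFA) if $\alpha$ and every row of every $M_\sigma$ contain exactly one $1$.

By adding unreachable states, we assume $n\ge3$. We pad the input with a blank $\sigma_t=\bot$ for $t\le0$, and set $M_\bot=I$.

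**Theorem 2.** *For each $n\ge3$ there is $u_n\in(0,1)$ with the following property. For every floor $u<u_n$ and every $n$-state NFA, some two-layer RWKV-7 model with floor $u$ recognizes its language.*

*The model uses two heads in the first layer and one in the second, all of dimension $n$. It has $D=O(n)$ and MLP width $O((|\Sigma|+1)^{6n})$, and all its transitions have spectral norm less than $1$.*

*Proof.* We use the lemmas of Section 4.3.

**Outline.** Positive weights on the states of an NFA do not change its language. Lemma 1 chooses weights for which one scalar measurement per step is enough: the last $n$ measurements determine the next weighted state vector. The second layer keeps these measurements in a shift register. By Lemma 2, one shift costs two transitions, so we process tokens in pairs.

**The scalar recurrence.** Let $\Gamma=(\Sigma\cup\{\bot\})^2$ and $M_{(\sigma,\sigma')}=M_\sigma M_{\sigma'}$. The pair $\gamma_j=(\sigma_{2j-2},\sigma_{2j-1})$ is complete at position $2j-1$. Apply Lemma 1 to obtain $N_j$, $h_j$ and $R_j$, and define

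$$z_{1-n}=\alpha,\qquad z_j=z_{j-1}N_j,\qquad y_j=z_jh_j^T,\qquad Y_j=(y_{j-n+1},\dots,y_j).$$

The vector $Y_0$ does not depend on the input. Each $N_j$ is $M_{\gamma_j}$ times a positive diagonal matrix. So for $j\ge1$, the vector $z_j$ is nonnegative and has the same support as $\alpha M_{\sigma_1}\cdots M_{\sigma_{2j-1}}$.

For $f\in\mathbb R^n$, define the companion matrix $C(f)$ by

$$xC(f)=(x_2,\dots,x_n,\;xf^T).\tag{2}$$

Lemma 1 gives $z_j=Y_{j-1}R_j$ for $j\ge1$. Setting $f_j^T=R_jh_j^T$, we get

$$Y_j=Y_{j-1}C(f_j).$$

The vector $f_j$ depends only on the last $6n$ tokens at position $2j-1$. In particular, it ranges over a finite set $\mathcal F\subset\mathbb Q^n$.

**The second-layer head.** Apply Lemma 2 to $\mathcal F$, obtaining $G_f$, $B$, $\Psi$ and $\nu$. Put

$$s_0=Y_0\Psi,\qquad s_t=s_{t-1}A_t,\qquad A_{2j-1}=G_{f_j},\qquad A_{2j}=B.$$

By induction on $j\geq1$,

$$s_{2j-1}B=s_{2j}=\nu^jY_j\Psi.\tag{3}$$

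**Reading the answer.** Let $t\in\{2j-1,2j\}$. Follow $\gamma_j$ by a virtual pair, namely $(\bot,\bot)$ if $t$ is odd and $(\sigma_t,\bot)$ if $t$ is even. Let $\tilde R_t$ be the matrix $R_{j+1}$ of this sequence. By Lemma 1, $Y_j\tilde R_t$ is its next weighted state vector. This vector is nonnegative and has the same support as $\alpha M_{\sigma_1}\cdots M_{\sigma_t}$. Choose the receptance

$$
r_t^T=\begin{cases}B\Psi^{-1}\tilde R_t\omega^T,&t\text{ odd},\\ \Psi^{-1}\tilde R_t\omega^T,&t\text{ even}.\end{cases}
$$

By (3), $s_tr_t^T=\nu^jY_j\tilde R_t\omega^T$. This number is positive if the NFA accepts $\sigma_1\cdots\sigma_t$, and zero otherwise.

**Assembling the layers.** Both $A_t$ and $r_t$ are functions of $t\bmod2$ and the last $6n$ padded tokens. These data also show whether $t=1$. Lemma 4 supplies them in the first layer, and Lemma 5 computes $\operatorname{sign}(s_tr_t^T)$ in the second. The second MLP is zero. The output functional reads this sign minus $1/2$, up to the positive factor introduced by the final normalization. The size and norm bounds follow from Lemmas 2, 4 and 5. ∎

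Together, Theorems 1 and 2 show that **with decay in $(0,1)$, the least depth at which RWKV-7 recognizes all regular languages is exactly two**. The lookup table is exponential in $n$, as in the four-layer construction, but here $n$ may count nondeterministic states.

### 4.3 Lemmas for Theorem 2

Let $\Gamma$ be a finite alphabet, and call a word in $\Gamma^{2n}$ a *context*. In a sequence $(\gamma_j)$ over $\Gamma$, the context at $j$ is $\chi_j=\gamma_{j-2n+1}\cdots\gamma_j$.

**Lemma 1 (Scalar normal form).** *Let $M_\gamma\in\mathbb Q^{n\times n}$ for $\gamma\in\Gamma$. One can assign to each context $\chi$ a rational vector $h_\chi$ and a diagonal matrix $\Lambda_\chi$ with powers of two on its diagonal so that the following holds.*

*For any sequence, put $N_i=M_{\gamma_i}\Lambda_{\chi_i}$ and $h_i=h_{\chi_i}$. There is a rational matrix $R_j$, depending only on $\gamma_{j-3n+1},\dots,\gamma_j$, such that all vectors with $z_i=z_{i-1}N_i$ for $j-n<i\le j$ satisfy*

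$$z_j=(z_{j-n}h_{j-n}^T,\dots,z_{j-1}h_{j-1}^T)\,R_j.$$

*Proof.* First treat the diagonal entries $\lambda_{\chi,q}$ of all $\Lambda_\chi$, and the entries $h_{\chi,q}$ of all $h_\chi$, as independent indeterminates. Let $F=\mathbb Q(\lambda)$ and $K=F(h)$ be the corresponding fields of rational functions. Fix a word of length $3n$, indexed so that $j=n$. Write $P_0=I$ and $P_i=N_1\cdots N_i$.

We claim that for $z\in K^n$,

$$zP_ih_i^T=0\ \text{ for all }0\le i<n\quad\Longrightarrow\quad zP_n=0.\tag{4}$$

Take $z$ satisfying the hypothesis, and put $z_i=zP_i$. It suffices to find $m\le n$ with $z_m=0$.

*Step 1: isolating one context.* The $n+1$ columns $P_ih_i^T$, $0\le i\le n$, are dependent over $K$. So there are $m\le n$ and $c_i\in K$ with

$$\sum_{i=0}^mc_iP_ih_i^T=0,\qquad c_m=1.$$

Let $\chi=\chi_m$ and $J=\{i:0\le i\le m,\ \chi_i=\chi\}$. Differentiate with respect to $h_{\chi,q}$. The $P_i$ have entries in $F$ and $c_m$ is constant, so

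$$\sum_{i<m}\frac{\partial c_i}{\partial h_{\chi,q}}P_ih_i^T+\sum_{i\in J}c_iP_ie_q^T=0.$$

Multiplying on the left by $z$ kills the first sum. Since $q$ is arbitrary,

$$\sum_{i\in J}c_iz_i=0.\tag{5}$$

If $J=\{m\}$, then $z_m=0$. Otherwise write $J=\{i_0<\dots<i_\ell=m\}$ with $\ell\ge1$.

*Step 2: the elements of $J$ are equally spaced.* Let $p$ be the least period of the word $\chi$, and let $i<i'$ be consecutive in $J$. The occurrences of $\chi$ ending at $i$ and $i'$ overlap, so $i'-i$ is a period of $\chi$. Thus $p\le i'-i\le n$, and the overlap has at least $n\ge p$ letters.

Any two positions at distance $p$ in the union of the two occurrences therefore lie in a common occurrence. So the union has period $p$, which gives $\chi_{i+p}=\chi$ and hence $i'=i+p$.

The union always spells $\chi$ followed by its last $p$ letters. Consequently $N=N_{i+1}\cdots N_{i+p}$ is the same matrix for all consecutive pairs in $J$. No context strictly between $i$ and $i'$ equals $\chi$. Hence $N=N'\Lambda_\chi$, where $N'$ involves none of the variables $\lambda_{\chi,q}$.

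We have $z_{i_k}=z_{i_0}N^k$ for $0\le k\le\ell$. Let $V$ be the span of $z_{i_0},\dots,z_{i_{\ell-1}}$. By (5) and the hypothesis of (4),

$$VN\subseteq V,\qquad \dim V\le\ell,\qquad Vh_\chi^T=0.\tag{6}$$

*Step 3: the nonzero eigenvalues of $N$ are simple.* Regard $\phi=\det(I-XN'\Lambda_\chi)$ as a polynomial in $X,\lambda_{\chi,1},\dots,\lambda_{\chi,n}$ over the field generated by the other $\lambda$ variables. It has degree at most one in each $\lambda_{\chi,q}$, since that variable occurs only in column $q$, linearly. It equals $1$ when all $\lambda_{\chi,q}$ are zero.

If $\psi^2$ divides $\phi$, then $\psi$ involves no $\lambda_{\chi,q}$. Setting these variables to zero shows that $\psi^2$ divides $1$. Thus $\phi$ is squarefree, and by Gauss's lemma it is squarefree in $F[X]$. In characteristic zero its roots are therefore simple. These roots are the reciprocals of the nonzero eigenvalues of $N$, with multiplicity.

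*Step 4: $N$ is nilpotent on $V$.* Suppose not, and extend scalars to the algebraic closure of $K$. Then $V$ contains a left eigenvector $x$ of $N$ with a nonzero eigenvalue. This eigenvalue is simple and $N$ has entries in $F$, so we can scale $x$ to have entries algebraic over $F$. By (6), $xh_\chi^T=0$. This is impossible, because the $h_{\chi,q}$ remain algebraically independent over the algebraic closure of $F$.

Since $\dim V\le\ell$, nilpotency gives $z_m=z_{i_0}N^\ell=0$. This proves (4).

*Step 5: specialization.* Let $O$ be the matrix with columns $P_0h_0^T,\dots,P_{n-1}h_{n-1}^T$. By (4), its left kernel is contained in that of $P_n$. Hence $P_n=OR$ for some $R\in K^{n\times n}$.

Choose such an $R$ for each of the finitely many words of length $3n$. The product of all their denominators is a nonzero polynomial over $\mathbb Q$. There are infinitely many powers of two, so it is nonzero at some point whose coordinates are all powers of two. Substituting this point preserves every identity $P_n=OR$ and proves the lemma. ∎

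A single RWKV-7 transition is diagonalizable with real eigenvalues, so it cannot represent a general companion matrix. A product of two can, in a basis that does not depend on the feedback vector.

**Lemma 2 (Two transitions make one shift).** *For each $n\geq3$ there is $u_n\in(0,1)$ such that the following holds for every finite $\mathcal F\subset\mathbb Q^n$. There are a power of two $\nu$, an invertible rational matrix $\Psi$, and rational matrices $B$ and $G_f$ with*

$$G_fB=\nu\,\Psi^{-1}C(f)\Psi\qquad(f\in\mathcal F).$$

*The matrices $B$ and $G_f$ are $u$-transitions for every $u<u_n$. Each has spectral norm less than $1$, and its parameters satisfy $\sum_ia_i\hat\kappa_i^2/w_i<2$.*

*Proof.* Call $\operatorname{diag}(w')-x^Tb$ *admissible* if $w'_i>0$ and $x_ib_i>0$ for all $i$. Multiplying it by $\eta>0$ gives a matrix of the form $A_t$ in (1), with

$$w=\eta w',\qquad\hat\kappa=x/\|x\|,\qquad a_i=\eta\|x\|^2b_i/x_i>0.\tag{7}$$

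For these parameters, $\sum_ia_i\hat\kappa_i^2/w_i=\sum_ix_ib_i/w'_i$.

*Step 1: two admissible matrices.* For $\varepsilon\ge0$, put

$$E=\operatorname{diag}(\varepsilon,1,2,\dots,n-1),\qquad H=E+\mathbf 1^T\mathbf 1,\qquad b=e_1+\varepsilon(1,-1,1,-1,\dots).$$

Consider the following equations for $x$:

$$bx^T=1,\qquad bH^jx^T=0\quad(1\le j<n).\tag{8}$$

First let $\varepsilon=0$, and identify a polynomial in $X$ with its vector of values at $0,1,\dots,n-1$. Then $bH=\mathbf 1$, and $H$ acts by multiplying a polynomial by $X$ and adding a constant. So $bH,\dots,bH^{n-1}$ form a basis of the polynomials of degree at most $n-2$.

The finite-difference vector $x_i=(-1)^{i-1}\binom{n-1}{i-1}$ annihilates these polynomials and has $bx^T=1$. Thus $b,bH,\dots,bH^{n-1}$ form a basis of $\mathbb R^n$, and the unique solution of (8) satisfies $(-1)^{i-1}x_i>0$.

Both properties persist for small $\varepsilon$ by continuity. Fix such a rational $\varepsilon>0$. Now $x_ib_i>0$ for all $i$, so $I-x^Tb$ is admissible. By the Sherman–Morrison formula, so is

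$$H^{-1}=E^{-1}-\frac{(\mathbf 1E^{-1})^T(\mathbf 1E^{-1})}{1+\operatorname{tr}E^{-1}}.$$

*Step 2: their product is a shift.* Let $Z=(I-x^Tb)H^{-1}$. By (8), $bZ=0$ and $bH^jZ=bH^{j-1}$ for $1\le j<n$. Hence $Z^n=0$.

Put $b'=bH^{-1}$, so that $Z=H^{-1}-x^Tb'$. By induction, $b'Z^j$ differs from $b'H^{-j}$ by a linear combination of the $b'H^{-i}$ with $0\le i<j$. The vectors $b'H^{-j}$, $0\le j<n$, are the image of the basis in Step 1 under $H^{-n}$. Therefore the matrix $\Phi$ whose $i$th row is $b'Z^{n-i}$ is invertible.

It satisfies $\Phi Z=C(0)\Phi$ and $e_n\Phi=b'$. Since $C(f)=C(0)+f^Te_n$,

$$\Phi^{-1}C(f)\Phi=\big(I-x(f)^Tb\big)H^{-1},\qquad\text{where }x(f)^T=x^T-\Phi^{-1}f^T.\tag{9}$$

Choose $\delta>0$ so that $\|f\|_\infty\le\delta$ implies $x(f)_ib_i>0$ for all $i$ and $b\,x(f)^T<2$.

*Step 3: scaling.* By compactness, there is a small power of two $\eta$ for which (7) puts all $w_i$ and $a_i$ in $(0,1)$ and makes the spectral norm less than $1$. One choice works for $H^{-1}$ and for all $I-x(f)^Tb$ with $\|f\|_\infty\le\delta$. The smallest decay that occurs is $u_n=\eta/(n-1)$, taking $\varepsilon<1$. Everything so far depends only on $n$.

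Given $\mathcal F$, let $\Delta=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)$. Directly from (2),

$$\tau\Delta^{-1}C(f)\Delta=C(f'),\qquad f'_i=\tau^{n+1-i}f_i.$$

Choose a power of two $\tau$ so small that $\|f'\|_\infty\le\delta$ for all $f\in\mathcal F$. By (9), the required identity holds with

$$G_f=\eta\big(I-x(f')^Tb\big),\qquad B=\eta H^{-1},\qquad\Psi=\Delta\Phi,\qquad\nu=\eta^2\tau.$$

Finally, $\sum_ia_i\hat\kappa_i^2/w_i$ equals $b\,x(f')^T<2$ for $G_f$, and $\operatorname{tr}E^{-1}/(1+\operatorname{tr}E^{-1})<1$ for $B$. ∎

It remains to produce these transitions from the weights of Section 3.

**Wiring conventions.** We set $\xi=\mathbf 1$, $\xi'=\rho=0$ and $g_t=\mathbf 1$, so that $\kappa_t=\tilde k_t=k_t$. Head normalizations and the final normalization have trivial affine parts. Later layers use head slots in which the first layer's value is zero, with value gate $1/2$. Unused heads have zero keys and zero rows in $W_o$. Token shift is off unless stated otherwise.

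Every block writes to fresh coordinates. The embedding and the MLPs write only finitely many vectors $x$, and store each as $(x,c,-x,-c)$, with $c$ chosen to make the norm constant. A nonzero head output also has sum zero and constant norm. Only the head in the last layer will ever output zero. Before that point, each normalization of the stream is multiplication by a known constant, which its affine part undoes. The embedding includes constant coordinates that serve as biases.

We say that a layer *exposes* a finite-valued quantity $\pi_t$ if its MLP can be chosen to write any prescribed vector-valued function of $\pi_t$. For $d\ge3$, fix orthonormal vectors $p_1,p_2\in\mathbb R^d$, each with coordinate sum zero.

**Lemma 3 (Lookup).** *Suppose a linear functional $\zeta$ of the MLP input always lies in one of $m$ disjoint closed intervals. Then $3m$ hidden units suffice to expose the index of that interval.*

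*Proof.* For $\varepsilon>0$, the function

$$\frac{\mathrm{ReLU}(\zeta-c)^2-2\,\mathrm{ReLU}(\zeta-c-\varepsilon)^2+\mathrm{ReLU}(\zeta-c-2\varepsilon)^2}{2\varepsilon^2}$$

is $0$ for $\zeta\le c$ and $1$ for $\zeta\ge c+2\varepsilon$. Place one such step in each gap between intervals. Every function of the index is a linear combination of these steps and a constant. ∎

**Lemma 4 (Window and parity).** *For every floor $u$, every $d\ge3$ and every $m\geq1$, a first layer can expose $(t\bmod2,\sigma_{t-m+1},\dots,\sigma_t)$. It uses two heads, whose transitions have norm less than $1$, and MLP width $O((|\Sigma|+1)^m)$.*

*Proof.* Any $\theta\in(u-1,1)$ equals $w-a$ for some scalars $w\in(u,1)$ and $a\in(0,1)$. Use these in every channel, with $k_t=r_t=e_1$. The transition is then $\operatorname{diag}(\theta,w,\dots,w)$, and the readout $o_t=r_tS_t^T$ obeys

$$o_t=\theta o_{t-1}+v_t.$$

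Number the letters $1,\dots,|\Sigma|$ and give $\bot$ the number $0$. Shifting one constant coordinate makes the indicator $[t\ge2]$ available to the value projection.

In the first head, take $\theta=1/(|\Sigma|+2)$ and $v_t=\sigma_tp_1+(1-\theta[t\ge2])p_2$. Then

$$o_t=X_tp_1+p_2,\qquad X_t=\sum_{i\ge0}\theta^i\sigma_{t-i}.$$

For distinct windows of $m$ tokens, the sums of the first $m$ terms are distinct integer multiples of $\theta^{m-1}$. The remaining terms contribute between $0$ and $\theta^{m-1}|\Sigma|/(|\Sigma|+1)$. So distinct windows confine $X_t$ to disjoint closed intervals.

In the second head, take $\theta=-2^{-i}>u-1$ for a large integer $i$, and $v_t=[t=1]p_1$. Then $o_t=\theta^{t-1}p_1$.

Add the $p_1$-components of the two normalized outputs and divide by $\sqrt d$. The result is

$$\zeta_t=\frac{X_t}{\sqrt{1+X_t^2}}+(-1)^{t-1}.$$

The first term is strictly increasing in $X_t$ and lies in $[0,1)$. Distinct pairs of a parity and a window therefore give disjoint closed intervals, and Lemma 3 applies. ∎

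**Lemma 5 (Controlled head).** *Suppose a layer exposes $\pi_t$, and $\pi_t$ determines whether $t=1$. Let the $u$-transition $A_t$ and the vector $r_t$ be functions of $\pi_t$. Fix $s_0\in\mathbb R^d$ and put $s_t=s_{t-1}A_t$. Then a head in the next layer can output $\sqrt d\,\operatorname{sign}(s_tr_t^T)\,p_1$, using $O(d)$ stream coordinates.*

*Proof.* Take $w_t$ and $a_t$ from $A_t$. At $t=1$, use $v_1=p_1$ and $k_1=s_1$; the transition is irrelevant because $S_0=0$. For $t\ge2$, use $v_t=0$ and the key of $A_t$. Then $S_t=p_1^Ts_t$ and $r_tS_t^T=(s_tr_t^T)p_1$, which normalizes as claimed.

To supply these parameters, let the preceding MLP write

$$r_t,\qquad k_t,\qquad 2v_t,\qquad\operatorname{logit}(a_t),\qquad\operatorname{artanh}\big(\operatorname{logit}(\log_uw_t)/c\big).$$

These are well defined for a large constant $c$, since $a_t$ and $\log_uw_t$ take finitely many values in $(0,1)^d$. The projections of the next layer select these coordinates, and $V_w$ multiplies by $c$. ∎

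### 4.4 Removing the Small Decay Floor

Theorem 2 lets the floor depend on $n$. One more layer removes this dependence. Here we reuse the block schedule and the alternating-key clock of Peng et al. (2025), with new transitions that stay inside the open parameter ranges. We save their buffer layer because Lemma 4 needs no clock.

**Theorem 3.** *For every floor $u\in(0,1)$, including the released value $\exp(-e^{-1/2})$, every regular language is recognized by a three-layer RWKV-7 model.*

*Proof.* Take an $n$-state DFA and heads of dimension $2n$, and fix $w_*\in(u,1)$. Whenever $0<\beta<1/w_*$, the matrix

$$w_*(I-\beta\hat\kappa^T\hat\kappa)\tag{10}$$

is a $u$-transition, with $w=w_*\mathbf 1$ and $a=w_*\beta\mathbf 1$. By Lemma 6, two layers expose $t\bmod4n$ and the last $8n$ tokens.

Write $t=4nl+i$ with $1\le i\le4n$, and call $l$ the block index. Let $\Pi_{l,1},\dots,\Pi_{l,4n}$ be the projections that Lemma 7 assigns to the state map of block $l-1$. Block $-1$ consists of blanks. Put $s_0=(\alpha,0)$ and $A_t=w_*\Pi_{l,i}$, which is (10) with $\beta=1$.

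By induction on $l$, the vector $s_t\Pi_{l,i+1}\cdots\Pi_{l,4n}$ is a positive multiple of $(\alpha M_{\sigma_1}\cdots M_{\sigma_{4nl}},0)$. Set

$$r_t^T=\Pi_{l,i+1}\cdots\Pi_{l,4n}\begin{pmatrix}M_{\sigma_{4nl+1}}\cdots M_{\sigma_t}\omega^T\\0\end{pmatrix}.$$

Then $s_tr_t^T$ is positive on accepted words and zero on the others. Both $A_t$ and $r_t$ depend only on the exposed data, so Lemma 5 provides the third layer. The output is read as in Theorem 2. ∎

**Lemma 6 (Clock).** *For every floor and every $n\ge3$, two layers can expose $t\bmod4n$ together with the last $8n$ tokens.*

*Proof.* The first layer exposes the parity and the window by Lemma 4. Choose $\beta\in(1,1/w_*)$. In the plane spanned by $e_1,e_2$, take two unit keys at an angle $\varphi$ with

$$\cos^2\varphi=\frac{2(\beta-1)(1+\cos(\pi/n))}{\beta^2}.$$

This is possible because $4(\beta-1)\le\beta^2$. On this plane, the product of the two matrices $I-\beta\hat\kappa^T\hat\kappa$ has determinant $(\beta-1)^2$ and trace

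$$2-2\beta+\beta^2\cos^2\varphi=2(\beta-1)\cos(\pi/n).$$

It is therefore similar over $\mathbb R$ to a positive multiple of the rotation by $\pi/n$.

Start from $s_0=e_1$ and alternate the two transitions (10). Both are invertible. Hence $t\bmod4n$ determines, and is determined by, the parity of $t$ together with the ray through $s_t$.

For each pair of distinct rays that occur, choose a receptance that has opposite signs on the pair and vanishes on none of the rays. Lemma 5 gives one head for each receptance, and their signs identify the ray.

Let the first layer also write an index of the parity and the window. This index and the signs take finitely many joint values, so some linear functional separates them. Apply Lemma 3. ∎

**Lemma 7 (State maps from projections).** *For every map $\delta:\{1,\dots,n\}\to\{1,\dots,n\}$, some product of $4n$ orthogonal projections onto hyperplanes of $\mathbb R^{2n}$ sends each $e_q$, $q\le n$, to a positive multiple of $e_{\delta(q)}$.*

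*Proof.* For $i\ne j$, project out $e_i-e_j$ and then project out $e_i$. This *move* $i\to j$ sends both $e_i$ and $e_j$ to $e_j/2$, and fixes the other basis vectors. Perform the moves $q\to n+\delta(q)$ for $q=1,\dots,n$, followed by the moves $n+q\to q$ for $q=1,\dots,n$. ∎

### 4.5 Extension to Kimi Delta Attention

By a KDA model we mean the model of Section 3 with (1) replaced by

$$S_t=S_{t-1}\operatorname{diag}(w_t)(I-\beta_t\hat k_t^T\hat k_t)+\beta_tv_t^T\hat k_t.$$

Here $\hat k_t$ is the normalized key, while $w_t\in(0,1)^d$ and $\beta_t/2\in(0,1)$ are sigmoids of affine functions of the input. These transitions are non-expansive and lie in the default range of Complex KDA.

**Corollary 1.** *Two KDA layers recognize every regular language, and one layer does not.*

*Proof.* A KDA transition is similar to a symmetric matrix through $\operatorname{diag}(w_t)^{1/2}$, so the proof of Theorem 1 applies.

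Lemma 4 carries over with $\theta=w(1-\beta)$ and with values divided by $\beta$. Lemma 5 carries over as well, since normalizing the initial key only multiplies the state by a positive number.

Now take a transition $A_t$ from Theorem 2, with parameters $w,a,\hat\kappa$. With coordinatewise operations, put

$$L_t=\operatorname{diag}\sqrt{w/a},\qquad L'_t=\operatorname{diag}\sqrt{w\odot a},\qquad k_t=\hat\kappa\odot\sqrt{a/w},\qquad\beta_t=\|k_t\|^2.$$

Then $A_t=L_t(I-\beta_t\hat k_t^T\hat k_t)L'_t$, and Lemma 2 gives $0<\beta_t<2$. For $\eta>0$, the vectors $\tilde s_t=\eta^ts_t(L'_t)^{-1}$ satisfy

$$\tilde s_t=\tilde s_{t-1}\,(\eta L'_{t-1}L_t)\,(I-\beta_t\hat k_t^T\hat k_t)\qquad(t\ge2).$$

The diagonal factor depends only on the parity and the last $6n+1$ tokens. For small $\eta$, all its diagonal entries lie in $(0,1)$. The receptance $r_tL'_t$ reads $\eta^ts_tr_t^T$, which has the required sign. ∎

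## 5 Conclusions

With unclamped decay, two layers are necessary and sufficient for RWKV-7 to recognize all regular languages. The first layer supplies only parity and recent tokens, and a single second-layer head tracks the automaton. With the released decay floor, three layers suffice.

### 5.1 Limitations

**Decay Floor.** For a fixed floor, we show only that the optimal depth is two or three. Lemma 2 cannot settle this. A product of two $u$-transitions is a diagonal matrix with entries above $u^2$, plus three matrices of rank and norm at most one. Its trace thus exceeds $nu^2-3$. Since $C(0)$ has trace zero, the lemma forces $u_n\le\sqrt{3/n}$.

**Precision.** Like the halved construction of Peng et al., ours normalizes a shrinking state with no additive constant in the denominator. For a DFA, each $z_j$ in Theorem 2 is a power of two times a basis vector. So $s_t$ is a power of two times one of finitely many rational vectors, and it can be stored exactly in $O(\log t)$ bits. The parity head has the same form, up to the fixed vector $p_1$. The window head is a contraction read through separated intervals, which can be slightly enlarged to absorb fixed-precision rounding. We do not claim that the second layer tolerates rounding. The set of reachable states is infinite, so the depth needed under the finite-reachability assumption of Siems et al. (2026) is a separate question.

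### 5.2 Future Work

The main remaining question is whether two layers suffice at the released floor. Another is whether the lookup table can be made subexponential in $n$ at constant depth.

## References

- M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Transactions of the AMS*, 351:1257–1275, 1999.
- C. de Seguins Pazzis. Local linear dependence seen through duality I. arXiv:1306.1845, 2014.
- R. Grazzi, J. Siems, A. Zela, J. K. H. Franke, F. Hutter, and M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025. arXiv:2411.12537.
- T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
- Kimi Team. Kimi Linear: An expressive, efficient attention architecture. Technical report, 2025.
- W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? *ICML*, 2026. arXiv:2603.03612.
- B. Peng, R. Zhang, D. Goldstein, et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.
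- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.
- J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. arXiv:2502.10297, 2025.
- J. Siems, R. Grazzi, K. Pöppel, et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
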